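# Detecting Signals in Critical Ising Models on Random Regular Graphs when the Temperature is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for a sparse nonnegative external field in the critical Ising model on a random $d$-regular graph with $n$ vertices, when the Type I error must vanish uniformly over the unknown temperature. We assume $d\ge n^{\kappa}$ and a diverging support size $s\le n^{1-\kappa}$, for a fixed $\kappa>0$. For signal classes of low complexity with $s\gg\log n$, we find the detection boundary. It shows that the cost-free adaptation of Bhattacharya, Mukherjee and Ray cannot be extended, in this uniform sense, beyond $s\asymp\sqrt n/\log n$. For arbitrary supports of size between $s$ and $2s$, with fields at least a fixed constant, signals can be too large to detect. Consistent testing is possible when $n^{1/4}d^{3/4}\ll s\le n^{1-\varepsilon}d^{-3/5}$. It is impossible when $s=O(n^{1/4}d^{3/4})$, and again when $s\ge n^{1+\varepsilon}d^{-3/5}$. With known temperature, $s\gg n^{1/4}$ suffices. The lower bound for large supports comes from a sparse, nonnegative version of the Hubbard–Stratonovich transform.

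*Keywords:* Ising model, signal detection, adaptation, minimax lower bounds.

## 1. Introduction

Consider one observation $X\in\{\pm1\}^n$ from the Ising model
$$\mathbb P_{\beta,\mu}(X=x)\propto\exp\Big(\frac\beta2x^\top Qx+\mu^\top x\Big).\tag{1}$$
Here $Q=G/d$, where $G$ is the known adjacency matrix of a $d$-regular graph, $\beta\ge0$ is the inverse temperature, and $\mu$ is the external field. For a family $\mathcal C$ of subsets of $[n]$ and $A>0$, the problem is to test
$$H_0:\mu=0\quad\text{vs}\quad H_1:\mu\in\Xi(\mathcal C,A):=\Big\{\mu\in\mathbb R_+^n:\ \operatorname{supp}\mu\in\mathcal C,\ \min_{i\in\operatorname{supp}\mu}\mu_i\ge A\Big\}.\tag{2}$$

For independent observations such problems were studied in [1, 2]. Dependence can make them easier. Mukherjee, Mukherjee and Yuan [13] showed that in the critical Curie–Weiss model a field on $s$ sites is detectable once $s\tanh A\gg n^{1/4}$. Deb, Mukherjee, Mukherjee and Yuan [9] found the same gain for structured supports on several graphs, including random regular graphs with $d\ge n^{1/2+\varepsilon}$. Both results take $\beta$ as known, and [9, Section 1.1] asks whether the optimal rates can be reached when it is not.

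Bhattacharya, Mukherjee and Ray [4] found the sharp constants on dense graphs. For bounded fields, they proved that these constants can be attained without knowing $\beta$. At criticality their result requires a class of low complexity and $s\ll\sqrt n/\log n$, which is the range where criticality brings no gain. In the other direction, Ghosal and Mukherjee [11] showed that $\beta$ and a fixed uniform field cannot be estimated jointly on dense Erdős–Rényi graphs. We determine what happens to adaptation at criticality when either restriction of [4] is removed.

We treat the temperature as a nuisance parameter and define the risk of a test $T:\{\pm1\}^n\to\{0,1\}$ by
$$\operatorname{Risk}(T,\Xi,\beta):=\sup_{b\ge0}\mathbb P_{b,0}(T=1)+\sup_{\mu\in\Xi}\mathbb P_{\beta,\mu}(T=0).\tag{3}$$
Detection is *possible* if the infimum of (3) over tests tends to $0$, and *impossible* if it stays bounded away from $0$. The *oracle risk* has $b=\beta$ in place of the first supremum. The adaptive results of [4] control the Type I error at each fixed $b$, whereas (3) asks for uniform control. Our lower bounds use this uniformity.

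We prove the following for critical $\beta$, random regular graphs with $d\ge n^\kappa$, and diverging $s\le n^{1-\kappa}$.

(i) For low complexity classes with effectively $N$ disjoint candidates and $s\gg\log n$, the boundary for $s\tanh A$ is the smaller of $\sqrt{2s\log N}$ and a quantity of order $n^{1/4}d^{3/4}$ (Theorem 1). Adaptation is free for $s=O(\sqrt n/\log n)$ and costs a diverging factor for $s\gg\sqrt n/\log n$.

(ii) For arbitrary supports of size between $s$ and $2s$ there is a second boundary, at $s=n^{1+o(1)}d^{-3/5}$. Above it detection is impossible, however large $A$ is (Theorem 2). For $d\ge n^{5/9+\varepsilon}$ the two impossible regions cover the whole range of $s$.

(iii) The second boundary arises because a constant fraction of a slightly colder zero-field model is, up to a vanishing error, dominated by a mixture of critical models with sparse nonnegative fields. We obtain this from a general decomposition (Proposition 4).

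Section 2 states the results and Section 3 lists what they leave open. Section 4 contains the proofs, followed by the technical lemmas.

### 1.1. Notation

We write $\bar x$ for the average of the coordinates of $x$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator vector of $S$. In a sum with a vector, a scalar $w$ stands for $w\mathbf 1$. Scalar functions act coordinatewise. An unmarked $\|\cdot\|$ is the Euclidean or spectral norm. Positive constants $c,C$ do not depend on $n$ and may change between lines. We write $a_n\ll b_n$ for $a_n/b_n\to0$, $a_n\sim b_n$ for $a_n/b_n\to1$, and $a_n\asymp b_n$ for $a_n=\Theta(b_n)$.

## 2. Random Regular Graphs at Criticality

Fix $\kappa\in(0,1)$. Throughout, $G$ is a uniformly random $d$-regular graph and
$$n^\kappa\le d\le n-1,\qquad s\to\infty,\qquad s\le n^{1-\kappa}.$$
The case $d=n-1$ is the Curie–Weiss model. The results hold for every sequence of graphs taken from certain events whose probabilities tend to one.

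The critical point must be located to within $n^{-1/2}$. Put
$$R:=Q-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \nu_{b,h}(x)\propto\exp\big(\tfrac b2x^\top Rx+h^\top x\big).$$
Lemma 3 shows that $bn\operatorname{Var}_{\nu_{b,0}}(\bar X)=1$ has a unique solution $b=\beta_c$ in $[1/2,2]$, and that $\beta_c=1+O(1/d)$. It also shows that the zero-field magnetization leaves the scale $n^{-1/4}$ as $b$ passes $\beta_c$. We call $\beta$ *critical* if $\beta-\beta_c=O(n^{-1/2})$. In particular $\beta=1$ is critical whenever $d\ge\sqrt n$.

### 2.1. Structured Signals

Let $\mathcal C_s$ be a nonrandom family of $n^{O(1)}$ sets of size $s$. Following [4], we assume that covering and packing agree on the logarithmic scale:

- there is $\mathcal N\subset\mathcal C_s$ such that every member of $\mathcal C_s$ shares $(1-o(1))s$ points with a member of $\mathcal N$;
- $\mathcal C_s$ contains $N\ge n^\kappa$ disjoint sets, and $\log|\mathcal N|\sim\log N$.

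Intervals of length $s$ are an example.

**Theorem 1.** *Let $\beta$ be critical and $s\gg\log n$, and consider (2) with $\mathcal C=\mathcal C_s$.*

**i.** *Detection is possible if*
$$s\tanh A\gg n^{1/4}d^{3/4}\qquad\text{or}\qquad\liminf\frac{\sqrt s\tanh A}{\sqrt{\log N}}>\sqrt2.$$

**ii.** *Detection is impossible if*
$$s\tanh A=O(n^{1/4}d^{3/4})\qquad\text{and}\qquad\limsup\frac{\sqrt s\tanh A}{\sqrt{\log N}}<\sqrt2.$$

**iii.** *For the oracle risk, both parts hold with $n^{1/4}$ in place of $n^{1/4}d^{3/4}$.*

For $s=O(\sqrt n/\log n)$ both risks have the sharp constant $\sqrt2$. For these classes, this extends the critical case of [4, Theorems 2 and 4] to regular graphs of polynomial degree, with a uniform Type I error and no bound on $\|\mu\|_\infty$. For $s\gg\sqrt n/\log n$ the two boundaries separate, so the question of [9] has a negative answer for the risk (3). When $d\ge n^{1/3}$ the gain from criticality disappears altogether, and the boundary is that of independent spins.

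### 2.2. Arbitrary Supports

Let $\mathcal A_s$ be the family of all $S\subset[n]$ with $s\le|S|\le2s$.

**Theorem 2.** *Let $\beta$ be critical, fix $\varepsilon>0$, and consider (2) with $\mathcal C=\mathcal A_s$.*

**i.** *Detection is possible if $s\tanh A\gg n^{1/4}d^{3/4}$ and $s\le n^{1-\varepsilon}d^{-3/5}$.*

**ii.** *Detection is impossible in each of the following cases:*

*a) $s\tanh A=O(n^{1/4}d^{3/4})$;*

*b) $s\ge n^{1+\varepsilon}d^{-3/5}$, for any sequence $A$.*

**iii.** *For the oracle risk, detection is possible if $s\tanh A\gg n^{1/4}$ and impossible if $s\tanh A=O(n^{1/4})$.*

Thus for fixed $A$, $d=n^a$ and $s=n^\theta$, the detectable region is
$$\frac14+\frac{3a}4<\theta<1-\frac{3a}5,$$
except that the upper endpoint is undecided. This interval is empty for $a>5/9$.

The exponents have the following heuristic explanation. A field of total strength $L(\mu):=\sum_i\tanh\mu_i$ produces a magnetization $r\asymp(L/n)^{1/3}$. So does raising $\beta$ by $r^2/3$. Raising $\beta$ also increases $X^\top RX$ by order $r^2n/d$, against noise of order $\sqrt{n/d}$. This separates the two explanations once $L\gg n^{1/4}d^{3/4}$. However, a support with an excess of internal edges can itself add about $s^{3/2}/\sqrt{nd}$ to $X^\top RX$. That matches $r^2n/d$ at $s=nd^{-3/5}$. Part ii.b) shows that such supports then defeat every test.

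The upper bound holds in the following more general form.

**Proposition 3.** *Let $\beta$ be critical, $\varepsilon>0$ and $L_n\gg n^{1/4}d^{3/4}$. Detection is possible against $\{\mu\ge0: L_n\le L(\mu)\le2n^{1-\varepsilon}d^{-3/5}\}$.*

The lower bound rests on the next result. The Hubbard–Stratonovich transform replaces a quadratic interaction by a Gaussian field on all sites; see [3, 10] for decompositions of this kind. We need a field that is nonnegative and vanishes at most sites.

**Proposition 4.** *Let $\mathbb B$ be the law of a pair $(W,Y)\in\mathbb R\times\{0,1\}^n$, and let $\mathbb B_\gamma\propto e^{\gamma^\top y}\mathbb B$ for $\gamma\in\mathbb R^n$. Let $\alpha\to0$ with $\alpha n\to\infty$, and let $J$ be symmetric with zero diagonal. Define a probability measure $\mathbb T$ by*
$$\mathbb T\propto F\,\mathbb B,\qquad F(y):=(1+\alpha)^{\mathbf 1^\top y}e^{y^\top Jy/2}.$$
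*Suppose that, with $\sigma=n^{-c}$ for a fixed $c>0$,*

*(a) $\|J\|\le\sigma^2\alpha^{3/2}$ and $\max_{i,k}|J_{ik}|\le\sigma^2\alpha^2$;*

*(b) $\operatorname{Var}_{\mathbb B_\gamma}(u^\top Y)\le n^{o(1)}\big(\|u\|^2+\|u\|_1^2/(\alpha n)\big)$, uniformly in $u$ and $\gamma$;*

*(c) $\max_i\mathbb E_{\mathbb T}\exp\big((\log n)^2\,|(JY)_i|/\alpha\big)=O(1)$.*

*Then $\mathbb T$ is within $o(1)$ in total variation of a mixture of measures $\mathbb B_\gamma$ with $\gamma\in[0,1]^n$ and $|\operatorname{supp}\gamma|\le8\alpha n$.*

The proof runs a martingale of measures, an idea familiar from localization schemes [7]. Here the measures are signed, and the main work is to show that their negative parts stay negligible.

## 3. Discussions

The lower bounds use only the spectral property (G1) below. They therefore hold on every regular graph of degree $d\ge n^\kappa$ whose nontrivial eigenvalues are $O(\sqrt d)$. Each uses a single null sequence $b_n$ with $b_n-\beta\to0$. They persist if the supremum in (3) is restricted to any fixed neighbourhood of $1$.

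Several questions remain. The second boundary is located only up to a factor $n^{o(1)}$, and our priors let the support size vary between $s$ and $2s$. We do not treat subpolynomial degrees, irregular graphs, or alternatives at noncritical temperatures. It would be interesting to know the counterpart of Theorem 2 for a fixed $\beta>1$.

## 4. Proofs of Main Results

### 4.1. Technical Preparations

**The graph.** Put $u_S:=\mathbf 1_S-(s/n)\mathbf 1$. The following hold with probability tending to one.

**(G1)** $\|R\|\le\lambda/2$, where $\lambda:=C_0/\sqrt d$ for a constant $C_0$.

**(G2)** If $d\le n^{2/3}$, then $\mathbf 1_S^\top R\mathbf 1_S\le C\log n\,\big(|S|/d+|S|^{3/2}/\sqrt{nd}\big)$ for all $S\subset[n]$.

**(G3)** In the setting of Theorem 1, $\|Ru_S\|_\infty\le d^{-1/4}$ and $|\mathbb E_{\nu_{b,w\mathbf 1}}u_S^\top X|\le\sqrt s$ for all $S\in\mathcal C_s$, $b\in[0,2]$ and $|w|\le3$.

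Property (G1) follows from [8, Theorem 1.1 and Remark 1.3] and [14, Theorem A]. The other two are checked in Lemma 5. Lemmas 1–4 use only (G1).

Note that $R\mathbf 1=0$, $|R_{ik}|\le1/d$, and every row of $R$ has squared norm $1/d-1/n$. The matrix $R':=R+\mathrm{Id}/n$ has zero diagonal and $\|R'\|\le\lambda$. We write $z:=RX$, so that $QX=\bar X+z$ and $\sum_iz_i=0$.

**The auxiliary variable.** As in [4, 13], given $X\sim\mathbb P_{b,\mu}$ draw $W\sim\mathsf N(b\bar X,b/n)$. For $b>0$ the joint density is proportional to
$$\exp\Big(-\frac{nw^2}{2b}+\frac b2x^\top Rx+(w+\mu)^\top x\Big).\tag{4}$$
Given $W=w$, therefore, $X\sim\nu_{b,w+\mu}$. Let $m(b,h)$ be the mean vector of $\nu_{b,h}$, and abbreviate
$$m:=m(b,w+\mu),\quad m^0:=m(b,w\mathbf 1),\quad\tilde\mu:=\tanh\mu,\quad L:=L(\mu).$$
Also put
$$\psi_i(x):=\tanh(x+\mu_i)-\tanh x,\qquad v_i:=\psi_i(w)=\frac{\tilde\mu_i\operatorname{sech}^2w}{1+\tilde\mu_i\tanh w}.$$
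Then $0\le v_i\le2\tilde\mu_i$ and $|\psi_i'|,|\psi_i''|\le C\tilde\mu_i$. The density of $W$ is proportional to $e^{-V}$, where
$$V'(w)=nw\,\Gamma(b,w)-D(w),\qquad\Gamma(b,w):=\frac1b-\frac{\mathbf 1^\top m^0}{nw},\qquad D(w):=\mathbf 1^\top(m-m^0).\tag{5}$$
To a location $r>0$ we associate $\ell:=1/(r\sqrt n)$ and $I:=[r-\ell,r+\ell]$.

**Overlap.** Let $\operatorname{ov}(P,P'):=\int\min(dP,dP')$. For any $b$ and any prior $\pi$, every test has risk at least
$$\operatorname{ov}\Big(\mathbb P_{b,0},\int\mathbb P_{\beta,\mu}\,d\pi\Big)-\pi(\Xi^c).$$
Adjoining an auxiliary variable to both laws can only decrease their overlap. Estimates below are proved along arbitrary sequences of parameters, so they are uniform and we may pass to subsequences.

### 4.2. Proof of Results in Section 2.1

**Proof of Theorem 1.i.** Comparison with the all-plus configuration gives
$$\sup_{b\ge2}\mathbb P_{b,0}(|\bar X|\le1/2)\le\sup_{b\ge2}2^ne^{-bn(3/4-\lambda)/2}\to0.\tag{6}$$
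Let $Z_S:=u_S^\top X/\sqrt s$. The scan test rejects when $|\bar X|\le1/2$ and either
$$\max_{S\in\mathcal N}Z_S>\sqrt{2\log|\mathcal N|}+(\log n)^{1/4}\qquad\text{or}\qquad\max_{S\in\mathcal C_s}Z_S>\log n.$$
Given $W$, each $Z_S$ is sub-Gaussian with variance proxy $1+C\lambda$, by Lemma 1(b). Under a null with $b\le2$ we have $|W|\le3$ with high probability. The conditional mean of $Z_S$ is then at most $1$ by (G3). A union bound and (6) control the Type I error.

Under an alternative, $W\to0$ in probability by Lemma 3(d). Lemma 2(c) and (G3) give, for $S\in\mathcal C_s$,
$$\mathbb E[Z_S\mid W]\ge\frac1{\sqrt s}\Big((1-o_P(1))\sum_{i\in S}\tilde\mu_i-n^{-c}L\Big)-1.$$
If $L>\sqrt s\log^2n$, take $S=\operatorname{supp}\mu$ to see that the test rejects with high probability.

Suppose now that $L\le\sqrt s\log^2n$. Under the second condition of part i, take $S\in\mathcal N$ sharing $(1-o(1))s$ points with the support; again the test rejects. Under the first condition we have $n^{1/4}d^{3/4}\ll s\tanh A\le L\le\sqrt n$. This forces $d\le n^{1/3}$, so $L\le n^{0.7}d^{-3/5}$ and Proposition 3 applies. In that case we reject when either test does. ∎

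**Proof of Theorem 1.ii.** Let $S_1,\dots,S_N\in\mathcal C_s$ be disjoint. The hypotheses give $A\to0$, and we can fix $\delta>0$ with
$$\tfrac12s(1+2\delta)^2A^2\le(1-3\delta)\log N.$$
We use the uniform prior on fields $\mu^j=A_j\mathbf 1_{S_j}$, with $A_j\in[A,(1+2\delta)A]$ chosen to place $W$ at a common location $r$.

If $sA=O(n^{1/4})$, take $A_j=A$ and $r=n^{-1/4}$. If $sA\gg n^{1/4}$, take $r=(3(1+\delta)sA/n)^{1/3}$. By Lemma 3(a), the field $A'\mathbf 1_{S_j}$ then has
$$V'(r)=(1+o(1))(1+\delta)sA-(1+o(1))sA',$$
so some $A'=A_j$ in the stated range makes $V'(r)=0$. In both cases $r^2=O(\sqrt{d/n})$.

Choose $b$ with $\Gamma(b,r)=0$. Then $b-\beta=O(r^2)$. By Lemma 3(c), $W$ has density at least $c/\ell$ on $I$ under $\mathbb P_{b,0}$ and under every $\mathbb P_{\beta,\mu^j}$. By Lemma 1(c), $\operatorname{ov}(\nu_{b,w\mathbf 1},\nu_{\beta,w\mathbf 1})\ge c$. It therefore suffices to prove, uniformly in $w$, that
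$$\Big\|\frac1N\sum_j\nu_{\beta,w+\mu^j}-\nu_{\beta,w\mathbf 1}\Big\|_{TV}\to0.\tag{7}$$

We use the standard truncated second moment method. Let $\Lambda_j$ be the density of $\nu_{\beta,w+\mu^j}$ with respect to $\nu_{\beta,w\mathbf 1}$, and let $\mathbb E_0$ denote expectation under the latter. By Lemma 1(b), under $\nu_{\beta,w+\mu^j}$ the variable $\log\Lambda_j$ has variance $O(\log N)$ and mean at most
$$(1+C\lambda)sA_j^2/2\le(1-2\delta)\log N.$$
Hence $\tilde\Lambda_j:=\Lambda_j1\{\Lambda_j\le N^{1-\delta}\}$ satisfies $\mathbb E_0\tilde\Lambda_j\to1$ and $\mathbb E_0\tilde\Lambda_j^2\le N^{1-\delta}$.

For $j\ne k$, $\log\mathbb E_0\Lambda_j\Lambda_k$ is the integral of $\operatorname{Cov}(\mathbf 1_{S_j}^\top X,\mathbf 1_{S_k}^\top X)$ over field strengths in $[0,A_j]\times[0,A_k]$. By Lemma 1(b) it is at most $C\lambda sA^2=o(1)$. Thus $N^{-1}\sum_j\tilde\Lambda_j\to1$ in $L^2$, and (7) follows. ∎

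**Proof of Theorem 1.iii.** If $s\tanh A\gg n^{1/4}$, reject when $|\bar X|>Kn^{-1/4}$, with $K\to\infty$ slowly. Lemma 3(b) and (d) control the two errors. The scan condition is covered by part i. For the lower bound, repeat the proof of part ii with $r=n^{-1/4}$ and $b=\beta$, which Lemma 3(d) permits. ∎

### 4.3. Proof of Results in Section 2.2

**Proof of Proposition 3.** We may assume that the class is nonempty, so $d\le n^{5/9}$. Let $K\to\infty$ so slowly that $K\le\log n$ and $K^2\sqrt{d/n}\ll(L_n/n)^{2/3}$. Define
$$\Theta_b:=\sum_iz_i\big(X_i-\tanh(b(QX)_i)\big),$$
a combination of the two pseudo-likelihood scores of [11]. Reject when $|\bar X|\le1/2$ and no $b\in[0,2]$ satisfies both
$$\bar X^2\le K\big(n^{-1/2}+(b-\beta_c)_+\big)\qquad\text{and}\qquad|\Theta_b|\le K\sqrt{n/d}.\tag{8}$$
By Lemmas 3(b) and 4, a true null value $b\le2$ violates (8) with probability $O(1/K)$. Together with (6), this controls the Type I error.

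Now take $\mu$ in the class. By Lemma 3(d), both $|W|$ and $|\bar X|$ equal $(1+o_P(1))r$, where $r\sim(3L/n)^{1/3}$. With high probability, every $b$ satisfying the first inequality in (8) thus has
$$b-\beta\ge r^2/(2K).\tag{9}$$
With $\phi_b(x):=\tanh bx-\tanh\beta x$, decompose
$$\Theta_b=\sum_iz_i\big(X_i-\tanh(\beta(QX)_i+\mu_i)\big)+\underbrace{\sum_iz_i\psi_i(\beta\bar X+\beta z_i)}_{B}-\sum_iz_i\phi_b(\bar X+z_i).\tag{10}$$
The first sum is $O_P(\sqrt{n/d})$ by Lemma 4.

Condition on $W=w$. Each $z_i$ is sub-Gaussian with variance proxy $C/d$, and $z$ has mean $Rm=Rm^0+Rv+R(m-m^0-v)$. Lemma 2(a) and (b) give
$$\|Rm^0\|_\infty\le\frac{n^{o(1)}}d,\qquad\|Rv\|\le C\sqrt{\frac Ld},\qquad\|R(m-m^0-v)\|\le\frac{n^{o(1)}\sqrt L}d.\tag{11}$$

*The last sum in (10).* By (11), $\|Rm\|^2=o(n/d)$. Since $|z_i|\le2$, it follows that $\mathbb E\sum_i|z_i|^3=o(n/d)$. When $w=o(1)$, Lemma 2 gives $\|m\|^2=o(n)$, so by Lemma 1(b)
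$$\mathbb E[\|z\|^2\mid W]\ge\Big(\frac1d-\frac1n\Big)(n-\|m\|^2-C\lambda n)=(1-o(1))\frac nd.$$
The conditional variance of $\|z\|^2$ is $O(n/d^2)$ by Lemma 1(a). Moreover $\phi_b'(0)=b-\beta$, and $|\phi_b''|\le C(b-\beta)$ on $[-1,1]$ for $b\in[\beta,2]$. Expand around $\bar X$ and use $\sum_iz_i=0$. With high probability,
$$\sum_iz_i\phi_b(\bar X+z_i)\ge(b-\beta)\frac n{4d}\qquad\text{for all }b\in[\beta,2].\tag{12}$$

*The term $B$.* We have
$$|B-v^\top z|\le C\sum_i\tilde\mu_i\big(z_i^2+(\beta\bar X-W)^2\big),$$
and the right side has expectation $O(L/d)$ by (11). Given $W$, the variable $v^\top z$ has variance $O(L/d)$ and mean at most $v^\top Rv+n^{o(1)}L/d$. Apply (G2) to a random set containing each $i$ independently with probability $v_i/2$, and take expectations. This gives
$$v^\top Rv\le4+C\log n\Big(\frac Ld+\frac{L^{3/2}}{\sqrt{nd}}\Big)\le4+C\log n\,\big(r+\sqrt{r^5d}\big)\frac{nr^2}d.$$
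The upper bound on $L$ makes both $r$ and $r^5d$ polynomially small. Hence, with high probability,
$$B\le O_P(\sqrt{n/d})+n^{-c}\,nr^2/d.$$

Combining this with (9), (10) and (12), every $b$ satisfying the first inequality in (8) has
$$\Theta_b\le O_P(\sqrt{n/d})-\frac{nr^2}{10Kd}<-K\sqrt{n/d}$$
with high probability. So the test rejects. ∎

**Proof of Theorem 2.i.** Every alternative has $s\tanh A\le L\le2s$, so Proposition 3 applies. ∎

**Proof of Theorem 2.ii.a).** Put $q:=3s/(2n\cosh A)$ and define $h$ by $1+qe^{Ax}\propto e^{hx}$ for $x=\pm1$. Since $qe^A\to0$, we have $nh\sim\frac32s\tanh A$.

Draw $X\sim\mathbb P_{\beta,h\mathbf 1}$. Given $X$, put each $i$ in $S$ independently with probability $qe^{AX_i}/(1+qe^{AX_i})$. The joint law of $(X,S)$ is proportional to
$$q^{|S|}\exp\big(\tfrac\beta2x^\top Qx+A\mathbf 1_S^\top x\big).$$
Thus $\mathbb P_{\beta,h\mathbf 1}$ is exactly a mixture of the measures $\mathbb P_{\beta,A\mathbf 1_S}$. Lemma 3(d) gives $\bar X=o_P(1)$, so $|S|=(\frac32+o_P(1))s$. The prior therefore gives mass $1-o(1)$ to the alternative.

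Let $r$ be the location given by Lemma 3(d) for the field $h\mathbf 1$. Then $h=O(r^3)$ and $r^2=O(\sqrt{d/n})$. Choose $b$ with $\Gamma(b,r+h)=0$, so that $b-\beta=O(r^2)$. Compare $(W+h,X)$ under $\mathbb P_{\beta,h\mathbf 1}$ with $(W,X)$ under $\mathbb P_{b,0}$. By Lemma 3(c), both first coordinates have density at least $c/\ell$ on $I+h$. Given the value $w$, the laws of $X$ are $\nu_{\beta,w\mathbf 1}$ and $\nu_{b,w\mathbf 1}$. Their overlap is bounded below by Lemma 1(c). ∎

**Proof of Theorem 2.ii.b).** Increasing $A$ shrinks the alternative, so assume $A\ge1$. Define $r$ by $nr^3/3=\frac32s\tanh A$. Then
$$r^5d\ge n^{5\varepsilon/3},\qquad n^{-1/4}\ll r\le Cn^{-\kappa/3}.$$
By Lemma 3(a), there is $b$ with $\Gamma(b,br/\beta)=0$ and $\Delta:=b-\beta\sim r^2/3$. Put $h:=\Delta r/\beta$, so that $r+h=br/\beta$.

*Step 1: a piece of the null.* Let $\mathbb B$ be the law of $(W,X)$ under $\mathbb P_{\beta,0}$ given $W\in I$, and let
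$$\mathbb T\propto\exp\big(h\mathbf 1^\top x+\tfrac\Delta2x^\top Rx\big)\,\mathbb B.$$
Compare $\mathbb T$ with the law of $(W-h,X)$ under $\mathbb P_{b,0}$. By (4), their log density ratio on $I$ is a constant plus
$$\frac{n(w+h)^2}{2b}-\frac{nw^2}{2\beta}.$$
This function has derivative $0$ at $r$ and second derivative $O(\ell^{-2})$, so it varies by $O(1)$ on $I$. Apply Lemma 3(c) to $\mathbb P_{b,0}$ at the location $r+h$. It follows that $W$ has density $\Theta(1/\ell)$ on $I$ under $\mathbb T$, and that for every test $T$
$$\mathbb T(T=1)\le C\,\mathbb P_{b,0}(T=1).\tag{13}$$

*Step 2: decomposition.* Put $Y:=(X+1)/2$. Since $x^\top Rx=4y^\top Ry$, the measure $\mathbb T$ has the form in Proposition 4 with
$$J=4\Delta R',\qquad\log(1+\alpha)=2h-2\Delta/n,\qquad\alpha\sim2r^3/3.$$
Condition (a) holds because
$$\frac{\|J\|}{\alpha^{3/2}}\le\frac C{\sqrt{r^5d}},\qquad\frac{\max|J_{ik}|}{\alpha^2}\le\frac{Cr}{r^5d}.$$

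For (b), condition on $W$, which lies in an interval of length $2\ell$. Lemmas 1(b) and 2(d) give
$$\operatorname{Var}_{\mathbb B_\gamma}(u^\top X)\le2\|u\|^2+n^{o(1)}\ell^2\|u\|_1^2,$$
and $\ell^2\le1/(\alpha n)$.

For (c), note that $|(JY)_i|/\alpha\le C(|z_i|+1/n)/r$. Under $\mathbb T$, given $W=w$, we have $X\sim\nu_{b,(w+h)\mathbf 1}$. So $z_i$ has mean at most $n^{o(1)}/d$ in absolute value and variance proxy $C/d$. Since $r\sqrt d\ge d^{3/10}$, condition (c) follows.

For $\gamma_i\in[0,1]$ and $y\in\{0,1\}$,
$$e^{\gamma_iy}=(1-p_i)+p_ie^{2Ay},\qquad p_i:=\frac{e^{\gamma_i}-1}{e^{2A}-1}\in[0,1].$$
Multiplying over $i$ writes each $\mathbb B_\gamma$ as a mixture of tilts by fields $A\mathbf 1_S$ with $S\subset\operatorname{supp}\gamma$. Proposition 4 therefore yields a prior $\pi$ on sets of size $O(nr^3)$ such that
$$\Big\|\mathbb T-\int\mathbb P_{\beta,A\mathbf 1_S}(\,\cdot\mid W\in I)\,\pi(dS)\Big\|_{TV}\to0.\tag{14}$$

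*Step 3: removing the conditioning.* Let $I'$ be the middle third of $I$. Step 1 gives $\mathbb T(W\in I')\ge c$. By (14), there are a constant $c_1>0$ and a family $\mathcal G$ with $\pi(\mathcal G)\ge c_1$ such that
$$\mathbb P_{\beta,A\mathbf 1_S}(W\in I'\mid W\in I)\ge c_1\qquad(S\in\mathcal G).$$
Fix $S\in\mathcal G$. Its potential satisfies $V''=O(\ell^{-2})$ on $I$, by Lemma 3(c). Comparing $I'$ with the adjacent third on which $V$ is lower, the last probability is at most $C\exp(-\frac23\ell|V'(r)|)$. Hence $V'(r)=O(1/\ell)$.

This has two consequences. First, $\mathbb P_{\beta,A\mathbf 1_S}(W\in I)\ge c$ by Lemma 3(c). Second, $1/\ell\ll nr^3$, so (5) and Lemma 3(a) give $|S|\tanh A\sim nr^3/3$. Thus $|S|\sim3s/2$ and $S\in\mathcal A_s$. By (13) and (14), every test satisfies
$$C\,\mathbb P_{b,0}(T=1)\ge c_1\Big(1-C\max_{S\in\mathcal A_s}\mathbb P_{\beta,A\mathbf 1_S}(T=0)\Big)-o(1).$$
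The risk is therefore bounded away from zero. ∎

**Proof of Theorem 2.iii.** The upper bound uses the test based on $|\bar X|$ from Theorem 1.iii. For the lower bound, repeat the proof of part ii.a) with $r=n^{-1/4}$ and $b=\beta$. The null potential then has $V'(r+h)=O(1/\ell)$, so Lemma 3(c) still applies. ∎

**Proof of Proposition 4.**

*Step 1: an exact signed splitting.* A *state* is a pair $\mathsf s=(j,U)$ with $0\le j\le n$ and $U\subset[j]$. Set
$$\xi_i=1/\alpha\ \ (i\in U),\qquad\xi_i=0\ \ (i\in[j]\setminus U),\qquad\xi_i=1\ \ (i>j).$$
For a function $\Phi$ on $\{0,1\}^n$, let $\Phi^{\mathsf s}(y)$ be its multi-affine extension evaluated at $(\xi_iy_i)_i$. The *children* of $\mathsf s$ are $\mathsf s^-=(j+1,U)$ and $\mathsf s^+=(j+1,U\cup\{j+1\})$. Since the extension is affine in coordinate $j+1$,
$$\Phi^{\mathsf s}=(1-\alpha)\Phi^{\mathsf s^-}+\alpha\Phi^{\mathsf s^+}.\tag{15}$$
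Let $\Psi(\mathsf s):=\mathbb E_{\mathbb B}F^{\mathsf s}(Y)$.

*Step 2: a positive approximation.* Call $U$ *thin* if
$$|U|\le8\alpha n,\qquad\|J_{UU}\|\le\sigma\alpha^2/10,\qquad\max_i\|J_{iU}\|\le\sigma\alpha^2/10.$$
Subsets of thin sets are thin. Consider a state $(j,U)$ and a set $U'\supset U$ consisting of a thin set and at most one more point. Put $\omega_i=1$ on $U'$ and $\omega_i=\sqrt\alpha$ elsewhere, and define
$$a^i_k:=\alpha^{-2}J_{ik}\omega_k,\qquad\Sigma_{ik}:=\sigma1\{i=k\}+\omega_ia^i_k.$$
By (a), $\|\Sigma-\sigma\mathrm{Id}\|\le\sigma/5+3\sigma^2\le\sigma/2$. Likewise $\|a^i\|\le\sigma/2$ for every $i\in[n]$.

Let $Z\sim\mathsf N(0,\Sigma)$ and
$$e_i:=(1+\alpha)\exp\Big(\frac{\alpha Z_i}{\omega_i}-\frac{\sigma\alpha^2}{2\omega_i^2}\Big).$$
Then $\mathbb E\prod_ie_i^{y_i}=F(y)$. Taking multi-affine extensions gives
$$F^{\mathsf s}(y)=\mathbb E\prod_i\big(1+\xi_i(e_i-1)\big)^{y_i}.\tag{16}$$
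Only the factors with $i\in U$ can be negative. For such $i$, $1+\xi_i(e_i-1)=\varphi(Z_i)$, where
$$\varphi(x):=1+\alpha^{-1}\big((1+\alpha)e^{\alpha x-\sigma\alpha^2/2}-1\big).$$
This function is increasing, tends to $2+x$ locally uniformly, and satisfies $\varphi'=1+\alpha(\varphi-1)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-3,-3/2]$ and vanishes outside $[-4,-1]$. Then $\varphi^2+\chi\ge c(1+\varphi^2)$, so $f:=\frac12\log(\varphi^2+\chi)$ has bounded first and second derivatives. Define
$$f_i=f\ \ (i\in U),\qquad f_i=0\ \ (i\in[j]\setminus U),\qquad f_i(Z_i)=\log e_i\ \ (i>j).$$
In all cases $|f_i'|\le C\omega_i$ and $|f_i''|\le C$. Consider the positive measure
$$\mathbb S:=\exp\Big(\sum_iy_if_i(Z_i)\Big)\ \mathbb B\otimes\mathsf N(0,\Sigma),$$
with total mass $\tilde\Psi(\mathsf s)$ and normalization $\tilde{\mathbb P}$. By (16), $F^{\mathsf s}\mathbb B$ is the $(W,Y)$-marginal of $\zeta\mathbb S$, where $|\zeta|\le1$, and $\zeta=1$ on
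$$\mathcal E:=\{|Z_i|\le1/2\text{ for all }i\in U\}.$$

The $(W,Y,Z_U)$-marginal of $\mathbb S$ does not depend on $U'$. Indeed, integrating the factors with $k>j$ shifts $Z_U$ by $\alpha^{-1}\sum_{k>j}J_{Uk}y_k$ and contributes the weight $F((y_k1\{k>j\})_k)$.

The Hessian of $Z\mapsto\log\mathbb E_{\mathbb B}\exp(\sum_iY_if_i(Z_i))$ in direction $u$ is at most
$$\sup_\gamma\operatorname{Var}_{\mathbb B_\gamma}\Big(\sum_iu_if_i'Y_i\Big)+C\|u\|^2\le n^{o(1)}\|u\|^2,$$
by (b) and $\sum_i\omega_i^2\le10\alpha n$. Since $\Sigma^{-1}\succeq\frac2{3\sigma}\mathrm{Id}$, the log density of $Z$ under $\tilde{\mathbb P}$ has Hessian at most $-\mathrm{Id}/(2\sigma)$. The Brascamp–Lieb variance bound [5], applied to all its linear tilts, gives
$$\tilde{\mathbb E}\exp\big(u^\top(Z-\tilde{\mathbb E}Z)\big)\le e^{\sigma\|u\|^2}.\tag{17}$$

Integration by parts gives $(\Sigma^{-1}\tilde{\mathbb E}Z)_k=\tilde{\mathbb E}[Y_kf_k'(Z_k)]$. Define
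$$M_i(\mathsf s):=(a^i)^\top\Sigma^{-1}\tilde{\mathbb E}Z=\alpha^{-2}\sum_kJ_{ik}\,\tilde{\mathbb E}[Y_k\omega_kf_k'(Z_k)].$$
This does not depend on $U'$ either, because $\omega_kf_k'=\alpha$ for $k>j$. From the form of $\Sigma$,
$$\tilde{\mathbb E}Z_i=M_i(\mathsf s)+O(\sigma)\qquad(i\in U').\tag{18}$$

*Step 3: a Markov chain on states.* Call $\mathsf s=(j,U)$ *good* if $U$ is thin and $\max_i|M_i(\mathsf s)|\le1/4$. Suppose $\mathsf s$ is good and $j<n$. Use $U'=U\cup\{j+1\}$ for $\mathsf s$ and for both children. By (17) and (18), at the state $\mathsf s$,
$$\tilde{\mathbb P}\Big(\max_{i\in U'}|Z_i|>1/2\Big)\le2ne^{-c/\sigma}.$$
The measure $\mathbb S$ of either child has a density with respect to that of $\mathsf s$. This density lies in $[1/2,3]$ when $|Z_{j+1}|\le1/2$, and is always at most $Ce^{C|Z_{j+1}|}$. By Cauchy–Schwarz and (17), the state $\mathsf s$ and both children satisfy
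$$\tilde{\mathbb P}(\mathcal E^c)\le1/n,\qquad\Psi=(1+O(1/n))\tilde\Psi,\tag{19}$$
and $0<\Psi(\mathsf s^\pm)\le4\Psi(\mathsf s)$.

Start at $(0,\emptyset)$, where (19) is trivial. From a good state with $j<n$, move to $\mathsf s^+$ with probability $\alpha\Psi(\mathsf s^+)/\Psi(\mathsf s)$, and otherwise to $\mathsf s^-$. Stop at the first state $\mathsf s_*$ that is not good or has $j=n$. Every visited state, including $\mathsf s_*$, satisfies (19). By (15), $\Phi^{\mathsf s}/\Psi(\mathsf s)$ is a martingale for every $\Phi$, so
$$\mathbb E\Big[\frac{\Phi^{\mathsf s_*}}{\Psi(\mathsf s_*)}\Big]=\frac{\Phi}{\mathbb E_{\mathbb B}F}.\tag{20}$$

*Step 4: the final state is good with high probability.* Each step adds a point with conditional probability at most $4\alpha$. So we can couple the final $U$ inside a set $U^*$ that contains each point independently with probability $4\alpha$. We check that $U^*$ is thin with high probability.

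Its size is at most $8\alpha n$ with high probability. For a symmetric matrix with zero diagonal, the random principal submatrix bound of [15] gives
$$\mathbb E\|J_{U^*U^*}\|\le C\big(\log n\max|J_{ik}|+\sqrt{\alpha\log n}\,\|J\|\big)\le C\sigma^2\alpha^2\log n,$$
and Markov's inequality applies. Finally, $\sum_{k\in U^*}J_{ik}^2$ has mean at most $4\sigma^4\alpha^4$ and summands at most $\sigma^4\alpha^4$. By Chernoff's bound, it exceeds $\sigma^2\alpha^4/100$ with probability at most $Ce^{-c/\sigma^2}$. A union bound over $i$ completes the check.

To control $M_i$, let $\theta=\pm\log^2n$ and put
$$\Phi(y):=F(y)e^{\theta(Jy)_i/\alpha},\qquad\Lambda:=(a^i)^\top\Sigma^{-1}Z.$$
Under $\mathsf N(0,\Sigma)$ we have $\operatorname{Var}\Lambda\le\sigma/2$ and $\operatorname{Cov}(\Lambda,\alpha Z_k/\omega_k)=J_{ik}/\alpha$. So $\Phi^{\mathsf s}$ is obtained by inserting the factor $\exp(\theta\Lambda-\theta^2\operatorname{Var}\Lambda/2)$ in (16). Also $\tilde{\mathbb E}\Lambda=M_i$ and $\|\Sigma^{-1}a^i\|\le1$.

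Use $\zeta\ge1-2\cdot1_{\mathcal E^c}$, with Jensen's inequality for the first term and Cauchy–Schwarz for the second. By (17) and (19), at every visited state,
$$\mathbb E_{\mathbb B}\Phi^{\mathsf s}\ge\tilde\Psi\,e^{\theta M_i-\sigma\theta^2/4}\big(1-2e^{2\sigma\theta^2}n^{-1/2}\big)\ge\tfrac12\Psi\,e^{\theta M_i}.$$
Now (20) and (c) give
$$\mathbb Ee^{\theta M_i(\mathsf s_*)}\le2\,\mathbb E_{\mathbb T}e^{\theta(JY)_i/\alpha}=O(1).$$
Hence $\max_i|M_i(\mathsf s_*)|>1/4$ has probability at most $Cne^{-(\log n)^2/4}$. With high probability $\mathsf s_*$ is good, and therefore has $j=n$.

*Step 5: conclusion.* Taking $\Phi=F$ in (20) gives $\mathbb T=\mathbb E[F^{\mathsf s_*}\mathbb B/\Psi(\mathsf s_*)]$. By (19), each signed measure in this average is within $O(1/n)$ of the $(W,Y)$-marginal of $\tilde{\mathbb P}(\cdot\mid\mathcal E)$. Discarding the final states that are not good thus costs $o(1)$.

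At a good state with $j=n$, the law of $(W,Y)$ given $Z$ is $\mathbb B_\gamma$ with $\gamma_i=f(Z_i)1\{i\in U\}$. On $\mathcal E$ these entries lie in $[0,1]$, and $|U|\le8\alpha n$. ∎

### 4.4. Technical Lemmas

For $f$ on $\{\pm1\}^n$, let $\nabla_if$ be half the change in $f$ when $x_i$ goes from $-1$ to $+1$. Put $H:=b(R+\lambda\mathrm{Id})$. Replacing $bR$ by $H$ leaves $\nu_{b,h}$ unchanged, and $0\preceq H\preceq3\lambda\,\mathrm{Id}$ for $b\in[0,2]$. In Lemmas 1 and 2 the case $b=0$ follows by continuity.

**Lemma 1.** *Uniformly in $b,b'\in[0,2]$ and $h\in\mathbb R^n$, the following hold under $\nu_{b,h}$.*

*(a) $\operatorname{Var}f\le2\,\mathbb E\|\nabla f\|^2$ for every $f$.*

*(b) The covariance matrix of $X$ differs from its diagonal by at most $C\lambda$ in spectral norm. Consequently $\mathbb Ee^{u^\top(X-\mathbb EX)}\le e^{(1+C\lambda)\|u\|^2/2}$.*

*(c) $\operatorname{ov}(\nu_{b,h},\nu_{b',h})\ge\frac12\exp(-C(b-b')^2n/d)$.*

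*Proof.* (a) For an interaction matrix $0\preceq H\prec\mathrm{Id}$ and any field, [10, Theorem 1] states that
$$(1-\|H\|)\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid X_k,\,k\ne i).$$

(b) As in [3], given $X$ draw $g\sim\mathsf N(HX,H)$. Given $g$, the spins are independent with means $\tanh(h+g)$. The density of $g$ is proportional to
$$e^{-g^\top H^{-1}g/2}\prod_i\cosh(h_i+g_i).\tag{21}$$
Its logarithm has Hessian at most $-(1/(3\lambda)-1)\mathrm{Id}$. By [5], $\operatorname{Cov}(\tanh(h+g))\preceq C\lambda\,\mathrm{Id}$, and $\operatorname{Cov}(X)$ is this matrix plus a diagonal one. The exponential bound follows because the covariance bound holds for all fields.

(c) The second derivative in $b$ of the log partition function is $\operatorname{Var}(X^\top RX/2)$, which is at most $2\lambda^2n$ by (a). So the Hellinger affinity is at least $\exp(-\lambda^2n(b-b')^2/4)$. The overlap is at least half its square. ∎

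The next lemma differentiates a Langevin representation, in the spirit of the Helffer–Sjöstrand method [12].

**Lemma 2.** *The following hold uniformly in $b\in[0,2]$, $w\in\mathbb R$ and $\mu\ge0$.*

*(a) $\|m^0-\tanh w\|_\infty\le n^{o(1)}/d$.*

*(b) $\|m-m^0-v\|\le n^{o(1)}\sqrt{L/d}$.*

*(c) If $\|u\|_\infty\le1$ and $\|Ru\|_\infty\le d^{-1/4}$, then $|u^\top(m-m^0-v)|\le n^{o(1)}d^{-1/4}L$.*

*(d) $\|\partial_w(m-m^0)\|_1\le n^{o(1)}L$, and $\|\partial_wm(b,w+h)\|_\infty\le n^{o(1)}$ for all $h\in\mathbb R^n$.*

*(e) Every partial derivative of $\mathbf 1^\top m^0/n$ in $(b,w)$ converges to the corresponding derivative of $\tanh w$, uniformly on $[1/2,2]\times[-4,4]$.*

*Proof.* The norms of $R$ on $\ell^1$ and $\ell^\infty$ are at most $2$. By (G1) and Riesz–Thorin interpolation, $R$ and $H$ have norm $o(1)$ on $\ell^p$ for each fixed $p\in(1,\infty)$.

(a) We have $m_i^0=\mathbb E\tanh(w+b(R'X)_i)$, and $\operatorname{Var}(R'X)_i\le C/d$ by Lemma 1. Let $e:=m^0-\tanh w$, so that $Re=Rm^0$ has entries in $[-2,2]$. A second order Taylor expansion gives $|e_i|\le C|(Re)_i|+C/d$. Hence $\|e\|_p\le Cn^{1/p}/d$ for every fixed $p>1$ and large $n$.

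For the other parts, let $\eta$ be the stationary solution of $d\eta=-\eta\,dt+\sqrt{2H}\,dB$, where $B$ is a Brownian motion. Define
$$(\mathcal K\phi)(t):=H\int_0^\infty e^{-t'}\phi(t-t')\,dt',\qquad|\phi|_p:=\sup_t\|\phi(t)\|_p.$$
The operator $\mathcal K$ has norm $o(1)$ for $|\cdot|_p$ when $1<p<\infty$, and norm at most $3\lambda$ when $p=2$. By Minkowski's inequality, the same holds for the norm $(\mathbb E\|\phi(0)\|_p^p)^{1/p}$ on stationary processes. Therefore
$$g=\eta+\mathcal K\tanh(h+g)\tag{22}$$
has a unique solution, which is stationary and smooth in $h$. It solves
$$dg=(-g+H\tanh(h+g))\,dt+\sqrt{2H}\,dB,$$
whose unique invariant law is (21). Thus $m(b,h)=\mathbb E\tanh(h+g(0))$.

Let $g$ and $g^0$ solve (22) for $h=w+\mu$ and $h=w\mathbf 1$, with the same $\eta$. From
$$g^0=\eta+b\lambda\tanh w+\mathcal K\big(\tanh(w+g^0)-\tanh w\big)$$
we get $\mathbb E\|g^0\|_p^p\le C_pn\lambda^{p/2}$. Using also $\mathbb Eg^0=Hm^0$ and (a),
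$$\mathbb E\|g^0\|_\infty^2\le n^{o(1)}\lambda,\qquad\|\mathbb Eg^0\|_\infty\le C\lambda.\tag{23}$$

Put $\tau:=\tanh(w+\mu+g)-\tanh(w+g^0)$ and $k:=g-g^0=\mathcal K\tau$. Then $\mathbb E\tau=m-m^0$ and
$$|\tau_i-\psi_i(w+g_i^0)|\le|k_i|.\tag{24}$$
So $|\tau|_p\le C\|\tilde\mu\|_p$ for each fixed $p>1$. Taking $p$ near $1$, and then $p=2$, gives
$$|\tau|_1+|k|_1\le n^{o(1)}L,\qquad|k|_2\le C\lambda\sqrt L.\tag{25}$$

(b) By (23), $|\mathbb E\psi_i(w+g_i^0)-v_i|\le n^{o(1)}\lambda\tilde\mu_i$. Combine this with (24) and (25).

(c) Write $\tau_i=\psi_i(w+g_i^0+k_i)+\tanh(w+g_i^0+k_i)-\tanh(w+g_i^0)$. Then
$$\tau_i=v_i+k_i\operatorname{sech}^2w+O\big((\tilde\mu_i+|k_i|)(|g_i^0|+|k_i|)\big).$$
By (23) and (25), the errors have expected sum at most $n^{o(1)}\sqrt\lambda\,L$. Also $|u^\top k|\le\|Hu\|_\infty|\tau|_1\le n^{o(1)}d^{-1/4}L$.

(d) For the field $w+h$, the process $q:=\mathbf 1+\partial_wg$ satisfies $q=\mathbf 1+\mathcal K(\operatorname{sech}^2(w+h+g)\,q)$. Hence $|q|_\infty\le|q|_p\le2n^{1/p}$, which proves the second claim. Let $q^0$ be this process for $h=0$. Since $\operatorname{sech}^2=1-\tanh^2$,
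$$|\partial_w\tau_i|\le2|\tau_i||q_i^0|+|(\mathcal K\partial_w\tau)_i|.$$
So $|\partial_w\tau|_p\le n^{o(1)}|\tau|_p$, and taking $p$ near $1$ proves the first claim.

(e) Write $\eta=\sqrt b\,\eta_1$ and $\mathcal K=b\mathcal K_1$, and consider the Picard iterates $g^{(j+1)}=\eta+\mathcal K\tanh(w+g^{(j)})$ with $g^{(0)}=\eta$. For a partial derivative $\partial$ of positive order in $(b,w)$,
$$\partial g^{(j+1)}=\partial\eta+\mathcal K\big(\operatorname{sech}^2(w+g^{(j)})\,\partial g^{(j)}\big)+\mathcal K_1P.$$
Here $P$ is a coordinatewise polynomial, with bounded coefficients, in the derivatives of $g^{(j)}$ of lower positive order. Use Hölder's inequality and induction on the order. For every fixed $p$ and $b\in[1/2,2]$, this bounds $n^{-1}\mathbb E\|\partial g^{(j)}\|_p^p$ uniformly in $j$, $w$ and large $n$.

Hence each derivative of $n^{-1}\sum_i\mathbb E\tanh(w+g_i^{(j)})$ is uniformly bounded. The same bounds hold for its limit $\mathbf 1^\top m^0/n$. The claim follows from (a) and the Arzelà–Ascoli theorem. ∎

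**Lemma 3.** *(a) $\Gamma(\cdot,0)$ has a unique zero $\beta_c$ in $[1/2,2]$, and $\beta_c=1+O(1/d)$. As $n\to\infty$, $b\to1$ and $w\to0$,*
$$\Gamma(b,w)=(1+o(1))\frac{w^2}3-(1+o(1))(b-\beta_c),\qquad D(w)=(1+o(1))L.$$

*(b) $\mathbb E_{b,0}\bar X^2\le C\big(n^{-1/2}+(b-\beta_c)_+\big)$ for $b\in[0,2]$.*

*(c) Suppose $n^{-1/4}\le r\le n^{-c}$, $b-\beta_c=O(r^2)$ and $L=O(nr^3)$. Then $V''=O(\ell^{-2})$ on $[-3r,3r]$. If also $V'(r)=O(1/\ell)$, then $W$ has density $\Theta(1/\ell)$ on $[r-2\ell,r+2\ell]$, and $|W|=r+O_P(\ell)$.*

*(d) Let $b$ be critical and $L\le n^{1-c}$. If $L=O(n^{1/4})$, all hypotheses of (c) hold with $r=n^{-1/4}$. If $L\gg n^{1/4}$, they hold with some $r\sim(3L/n)^{1/3}$.*

*Proof.* By Lemma 2(e), the even function $\Gamma$ converges with all derivatives to $1/b-\tanh(w)/w$. Lemma 2(c) with $u=\mathbf 1$ gives $D=\sum_iv_i+o(L)$. These facts give uniqueness and the expansions in (a). With Lemma 2(d), they also give
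$$\partial_w\Gamma\ge cw\ \text{ on }[0,4],\qquad D\ge cL\ \text{ and }\ |D'|\le n^{o(1)}L\ \text{ on }[-4,4].\tag{26}$$

To locate $\beta_c$, work under $\nu_{b,0}$ and put $M:=\sum_iX_i$. Then $\Gamma(b,0)=1/b-\mathbb EM^2/n$. With $t_i:=\tanh(b(R'X)_i)$, conditioning on the other spins gives
$$\mathbb EM^2=n-\mathbb E\sum_it_i^2+\mathbb E\Big[M\sum_it_i\Big].$$
The middle term is $O(n/d)$. Write $\sum_it_i=b\bar X+\sum_i\rho((R'X)_i)$, where $\rho(x)=\tanh bx-bx$ satisfies $|\rho'(x)|\le C|x|$ and $|\rho''|\le C$. Its discrete gradient has norm at most $C\lambda\|R'X\|+C\sqrt n/d\le C\sqrt n/d$. By Lemma 1(a) and Cauchy–Schwarz, the last term is also $O(n/d)$. This proves (a).

(b) For $b\in[1/2,2]$ we have $\Gamma(b,w)\ge c\min(w^2,1)-C(b-\beta_c)_+$ for all $w$. This follows from (26) when $|w|\le4$, and from $\Gamma\ge1/4$ otherwise. Integration by parts gives $\mathbb E[WV'(W)]=1$. Since $\mathbb E\max(W^2,1)\le C$, Cauchy–Schwarz yields
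$$c(\mathbb EW^2)^2\le\mathbb E[W^2\min(W^2,1)]\le C/n+C(b-\beta_c)_+\mathbb EW^2.$$
The claim follows from $\mathbb EW^2\ge b^2\mathbb E\bar X^2$. For $b<1/2$, use that $\mathbb E_{b,0}\bar X^2$ is increasing in $b$, by Griffiths' inequality.

(c) The bound on $V''=n\Gamma+nw\,\partial_w\Gamma-D'$ follows from Lemma 2(e) and (26). For $0<w\le4$,
$$\Big(\frac{V'(w)}w\Big)'=n\,\partial_w\Gamma+\frac D{w^2}-\frac{D'}w\ge cnw.$$
Indeed, $|D'|/w$ is at most $D/w^2$ when $w\le\sqrt r$, and is $o(nw)$ when $w\ge\sqrt r$. So, as a function of $w^2$, $V$ has second derivative at least $cn$. Its slope at $r^2$ is $O(\sqrt n)$. Hence on $[0,4]$,
$$V(w)-V(r)\ge cn(w^2-r^2)^2-C.$$
Since $D\ge0$, we have $V(-w)\ge V(w)$ there. For $|w|\ge4$, $V'(w)=nw/b-\mathbf 1^\top m$ has the sign of $w$ and size at least $n|w|/4$. Therefore, on all of $\mathbb R$,
$$V(w)-V(r)\ge c(|w|-r)^2/\ell^2-C.$$
Also $V(w)-V(r)=O(1)$ on $[r-2\ell,r+2\ell]$. These two bounds prove (c).

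(d) In the first case, (a) gives $V'(n^{-1/4})=O(n^{1/4})$. In the second, it gives $V'(x(3L/n)^{1/3})=(x^3-1+o(1))L$ for each fixed $x>0$. So $V'$ has a zero $r$ of the stated size. ∎

The next bound adapts the argument of [6] to the centred score.

**Lemma 4.** *For $b\in[0,2]$ and any $\mu$, let $t:=\tanh(bQX+\mu)$. Then $\mathbb E_{b,\mu}\big(z^\top(X-t)\big)^2\le Cn/d$.*

*Proof.* Replacing $z$ by $z':=R'X$ changes the inner product by at most $2$. Let $f:=z'^\top(X-t)$. The variables $z_i'$, $t_i$ and $f-X_i\nabla_if$ do not depend on $X_i$, and $t_i$ is the conditional mean of $X_i$ given the other spins. Hence
$$\mathbb Ef^2=\sum_i\mathbb E\big[z_i'(X_i-t_i)X_i\nabla_if\big]\le2\,\mathbb E\big[\|z'\|\,\|\nabla f\|\big].$$
Flipping one spin shows that
$$|\nabla_if|\le2|z_i'|+|(R't)_i|+b(Q|z'|)_i+C/d.$$
Both $\|z'\|$ and $\|\nabla f\|$ are therefore $O(\sqrt{n/d})$. ∎

**Lemma 5.** *Properties (G2) and (G3) hold with probability tending to one.*

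*Proof.* Let $E_S:=\mathbb E\,\mathbf 1_S^\top G\mathbf 1_S\le d|S|^2/n$. For $d\le n^{2/3}$, [8, Proposition 2.3(c) and Remark 2.2] give
$$\mathbb P\Big(\mathbf 1_S^\top G\mathbf 1_S\ge\Big(1+\frac{d+1}{n-d-2}\Big)E_S+x\Big)\le2\exp\Big(-\frac{cx^2}{E_S+x}\Big).$$
Take $x=C\log n\,(|S|+\sqrt{d|S|^3/n})$, sum over nonempty $S$, and divide by $d$. The correction to $E_S$ contributes $O(d|S|^2/n^2)$, which is $O(|S|^{3/2}/\sqrt{nd})$ because $d\le n^{2/3}$. This proves (G2).

For (G3), condition on an isomorphism class of graphs satisfying (G1). Each $S\in\mathcal C_s$ is then distributed as a uniformly random $s$-subset of the vertices. Hoeffding's inequality for sampling without replacement gives
$$\mathbb P\big(|(Ru_S)_i|>d^{-1/4}\big)\le2e^{-2\sqrt d}.$$
With Lemma 2(a), it also gives $\mathbb P(|u_S^\top m^0|>\sqrt s/2)\le2e^{-d}$ for each $(b,w)$. The function $u_S^\top m^0$ is $O(n^2)$-Lipschitz in $(b,w)$. A union bound over $i$, $S$ and a grid of polynomial size proves (G3). ∎
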